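# Nested Lookahead–Minmax Converges Globally Under a Sharp Spectral Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead–minmax stabilizes the training of games by periodically interpolating between iterates of a base optimizer. Its original guarantee is local and requires the eigenvalues of the base optimizer's Jacobian to lie in the open unit disk. Later guarantees rely on sufficient conditions on these eigenvalues, or on the game being close to monotone. We show that, when Lookahead may be nested, the only spectral obstruction is a real eigenvalue in $[1,\infty)$. A fixed point can be stabilized if and only if there is no such eigenvalue, and two levels always suffice. Our main result is that the same condition decides *global* convergence for nonlinear games. Given a compact set of matrices, one nested scheme converges from every starting point, for every base optimizer with Jacobians in that set, if and only if no matrix in the set has an eigenvalue in $[1,\infty)$. The convergence is linear, needs no monotonicity, and persists under gradient noise up to an arbitrarily small error. We also determine the local complexity up to a constant factor in the exponent, and prove that no fixed depth suffices for the global result.

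## 1 Introduction

Gradient methods for games must cope with rotation. Even on a bilinear problem, gradient descent ascent (GDA) spirals away from the solution. Chavdarova et al. (2021) addressed this with *Lookahead–minmax*, an adaptation of the Lookahead optimizer of Zhang et al. (2019). The method takes $k$ steps of a base optimizer and keeps a fraction $\alpha$ of the resulting displacement. They also proposed *nesting* it, so that one Lookahead serves as the base optimizer of another.

Their convergence theorem (Theorem 3 in their paper) concerns a base operator $F$ whose Jacobian at a fixed point has spectral radius below one. It states that Lookahead then converges locally as well. This leaves open which divergent optimizers Lookahead can repair, at what rate, and from which starting points.

Partial answers are known. Ha and Kim (2022) gave sufficient conditions for local stabilization. Pethick et al. (2023) proved global convergence on $L$-Lipschitz cohypomonotone problems, with parameter below $1/(3\sqrt3L)$ over GDA and below $1/(2L)$ over an extragradient variant. Sanyal et al. (2026) treat monotone games with general $k$. Here we give a condition that is both necessary and sufficient.

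**Contributions.**

- We prove that nested Lookahead can stabilize a fixed point exactly when the spectrum of the base Jacobian avoids the ray $[1,\infty)$. Over GDA with a suitable step size, no nesting is needed (Theorem 1).
- For spectra with condition number $\kappa$ that keep an angle $\delta$ from the obstruction, we give explicit hyperparameters with local complexity $\kappa^{O(1/\delta)}$. The order of the exponent is optimal (Theorem 2).
- As our main result, we prove that the same spectral condition, imposed uniformly on all Jacobians, gives *global* linear convergence, and that it cannot be weakened (Theorem 3).
- We extend the global guarantee to stochastic gradients and nondifferentiable fields (Theorem 4), and show that unbounded depth is necessary (Proposition 1).

The global results determine which problems Lookahead can solve. The depth they require is far too large to serve as a tuning rule; see Remark 2.

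## 2 Background

**The joint vector field.** Two players with parameters $\omega=(\theta,\varphi)\in\mathbb R^d$ minimize losses $\mathcal L^\theta$ and $\mathcal L^\varphi$. We seek a zero $\omega^\star$ of $v=(\nabla_\theta\mathcal L^\theta,\nabla_\varphi\mathcal L^\varphi)$, whose Jacobian we denote by $v'$. Our results hold for arbitrary vector fields, and hence for any number of players. GDA with step size $\gamma>0$ is the operator $I-\gamma v$.

**Nested Lookahead.** A *scheme* of depth $m$ is a list of levels $\mathcal S=((k_1,\alpha_1),\dots,(k_m,\alpha_m))$, with integers $k_j\ge1$ and weights $\alpha_j\in(0,1]$. Given a base operator $F$, it defines

$$
F_0=F,\qquad F_j=(1-\alpha_j)I+\alpha_jF_{j-1}^{k_j},\qquad F_{\mathcal S}=F_m, \tag{NLA}
$$

where powers denote composition. One *round* is the update $\omega_{t+1}=F_{\mathcal S}(\omega_t)$, and it costs $k_1\cdots k_m$ base steps. Depth one is ordinary Lookahead–minmax, which we call LA–GDA when the base is GDA.

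We call a first level $(1,\gamma)$ a *damping level*. It turns $F$ into GDA with step size $\gamma$ for the field $v=I-F$. If $F$ is already GDA, damping only changes its step size.

**Stability.** Write $\rho$ for the spectral radius. A scheme *stabilizes* a fixed point $\omega^\star$ of a $C^1$ map $F$ if $\rho(\nabla F_{\mathcal S}(\omega^\star))<1$. This is equivalent to a bound $\|\omega_t-\omega^\star\|\le Cq^t\|\omega_0-\omega^\star\|$ with $q<1$, for all $\omega_0$ near $\omega^\star$. One direction is Ostrowski's theorem (Ortega and Rheinboldt, 1970), and the other follows by differentiating the bound at $\omega^\star$. By the chain rule, $\nabla F_{\mathcal S}(\omega^\star)=P_{\mathcal S}(\nabla F(\omega^\star))$, where the polynomial $P_{\mathcal S}$ is the composition of the maps $z\mapsto1-\alpha_j+\alpha_jz^{k_j}$.

**The weak Minty condition.** A zero $\omega^\star$ satisfies this condition (Diakonikolas et al., 2021) with parameter $\tau\ge0$ if

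$$
\langle v(\omega),\omega-\omega^\star\rangle\ge-\tau\|v(\omega)\|^2\qquad\text{for all }\omega. \tag{WM}
$$

It holds at every zero of a $\tau$-cohypomonotone field.

## 3 Lookahead near a fixed point

We begin with two ways in which Lookahead can fail.

**Observation 1: the ray $[1,\infty)$ cannot be repaired.** Every map $z\mapsto1-\alpha+\alpha z^k$ sends this ray into itself. Hence $P_{\mathcal S}(z)\ge1$ for every scheme and every $z\ge1$.

**Observation 2: one level can fail away from the ray.** Let the base Jacobian have eigenvalues $4e^{2\pi ij/5}$ for $j=1,\dots,4$. For every $k$, one of their $k$-th powers has real part at least $4\cos(2\pi/5)>1$. So no pair $(k,\alpha)$ stabilizes the fixed point.

The second failure comes from a resonance between the arguments of the eigenvalues. Generic damping removes all such resonances.

**Theorem 1 (Exact local criterion).** *Let $F$ be $C^1$ near a fixed point $\omega^\star$. Some scheme stabilizes $\omega^\star$ if and only if $\nabla F(\omega^\star)$ has no eigenvalue in $[1,\infty)$. In that case, for every sufficiently small $\gamma>0$ outside a countable set, there are $k\ge2$ and $\alpha\in(0,1)$ such that $((1,\gamma),(k,\alpha))$ stabilizes $\omega^\star$.*

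*In particular, LA–GDA stabilizes a zero $\omega^\star$ of a $C^1$ field $v$ for some $(\gamma,k,\alpha)$ if and only if $v'(\omega^\star)$ has no eigenvalue in $(-\infty,0]$.*

The proof is in Appendix A. The period $k$ it produces depends on the exact eigenvalues. With deeper nesting, rough bounds on the spectrum are enough.

**Rates.** For $0<\delta\le\pi/2$ and $\kappa=L/\mu\ge4$, let

$$
\Sigma=\{\lambda\in\mathbb C:\ \mu\le|\lambda|\le L,\ \ |\arg\lambda|\le\pi-\delta\}.
$$

**Theorem 2 (Local complexity).**

1. *Let $\varepsilon=(\sin\delta)/64$, $\gamma=2\varepsilon/L$ and $m=\lceil\log(8\kappa)/\log(1+\varepsilon)\rceil$. Let $\mathcal S$ consist of $m$ levels $(2,\frac{1+\varepsilon}2)$, and let $F=I-\gamma v$. If the spectrum of $v'(\omega^\star)$ lies in $\Sigma$, then $\rho(\nabla F_{\mathcal S}(\omega^\star))^2\le1-\varepsilon/16$.*
2. *Every polynomial $p$ of degree at most $n$ with $p(0)=1$ satisfies $\max_\Sigma|p|\ge\exp\big(-10n(2/\kappa)^{\pi/(2\delta)}\big)$.*

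The proof is in Appendix B. By part 1, reducing the error by a factor $e$ asymptotically costs at most $32\cdot2^m/\varepsilon=\kappa^{O(1/\delta)}$ gradient evaluations, in any dimension.

Part 2 applies to every method whose iterate after $n$ evaluations of a linear field $v(\omega)=A\omega$ is $p(A)\omega_0$, with $p$ fixed in advance. This includes GDA, extragradient, optimistic GDA and nested Lookahead over GDA. For $\lambda=x+iy$, consider the zero-sum game

$$
\min_\theta\max_\varphi\ \tfrac x2\theta^2+y\theta\varphi-\tfrac x2\varphi^2. \tag{Q}
$$

Its Jacobian is normal with eigenvalues $\lambda$ and $\bar\lambda$. In the worst case over $\lambda\in\Sigma$, all these methods therefore need at least $\frac1{10}(\kappa/2)^{\pi/(2\delta)}$ evaluations per factor $e$.

## 4 Lookahead from arbitrary starting points

Eigenvalue conditions rarely imply global convergence, because Jacobians at different points need not commute. Szlenk's example (see Cima et al., 1999) illustrates this:

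$$
F(x,y)=\frac{c\,(-y^3,\ x^3)}{1+x^2+y^2},\qquad 1<c<2/\sqrt3 .
$$

Its Jacobians are bounded and have spectral radius at most $\sqrt3c/2<1$ at *every* point. Nevertheless, $(1/\sqrt{c-1},0)$ lies on an orbit of period four. For sufficiently deep Lookahead, we show that pointwise spectral information does suffice.

### 4.1 The nested midpoint scheme and its convergence

For a nonempty compact set $\mathcal J$ of real $d\times d$ matrices, let $\mathcal F(\mathcal J)$ be the class of $C^1$ maps $F:\mathbb R^d\to\mathbb R^d$ with $\nabla F(\omega)\in\mathcal J$ for all $\omega$.

**Theorem 3 (Exact global criterion).** *The following are equivalent.*

- *(a) No matrix in $\mathcal J$ has an eigenvalue in $[1,\infty)$.*
- *(b) There is a scheme such that every $F\in\mathcal F(\mathcal J)$ has a unique fixed point $\omega^\star$, and the iterates of $F_{\mathcal S}$ converge to it from every starting point.*

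*Suppose (a) holds. With $A$ ranging over $I-\mathcal J$, put*

$$
\frac1\mu=\max_A\|A^{-1}\|,\qquad K=\frac2\mu\ \max_A\ \max_{0\le h\le2/\mu}\|A(I+hA)^{-1}\|.
$$

*For any integer $m\ge\max\{4/\mu,\ 40K^2e^{4K}\}$, let $\mathcal S$ be the damping level $(1,\frac4{\mu m})$ followed by $m$ levels $(2,\frac12)$. Then, for all $F\in\mathcal F(\mathcal J)$ and all $\omega\in\mathbb R^d$,*

$$
\|F_{\mathcal S}(\omega)-\omega^\star\|^2\le\Big(1-\frac1{8m}\Big)\|\omega-\omega^\star\|^2 .
$$

**Why nesting helps.** The following is motivation only and is not used in the proof. Write the operator obtained from GDA after $j$ levels $(2,\frac12)$ as $I-\gamma g_j$. Then $g_0=v$ and

$$
g_{j+1}(\omega)=\tfrac12g_j(\omega)+\tfrac12g_j\big(\omega-\gamma g_j(\omega)\big).
$$

To first order, this is a time step of length $\gamma/2$ for Burgers' equation $\partial_hg+g'g=0$. The solution at time $h$ is $v\circ(I+hv)^{-1}$, which is the direction of a proximal point step of size $h$. Depth thus plays the role of a proximal step size. Condition (a) keeps $I+hv$ invertible for every $h\ge0$, so this step size can be increased until the proximal step contracts.

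**Stochastic gradients.** The proof uses the spectral condition only through an error bound and the following inequality, for some $H>0$ and $K\ge1$:

$$
\|v(\omega)-v(\omega')\|\le\frac KH\,\big\|\omega-\omega'+h\big(v(\omega)-v(\omega')\big)\big\|\qquad\text{for all }\omega,\omega'\text{ and }h\in[0,H]. \tag{R}
$$

It also tolerates noise. We assume that, conditionally on the past, each query returns an unbiased estimate of $v$ with variance at most $\sigma^2$.

**Theorem 4.** *Let $v$ satisfy (WM) and (R) with $H>\tau$. Choose integers $b\ge1$ and $m\ge20K^2e^{4K}H/(H-\tau)$, and put $\eta=2H/m$. Run the depth-$m$ scheme $((2b,\frac12),(2,\frac12),\dots,(2,\frac12))$ over stochastic GDA with step size $\eta/b$.*

1. *If $\omega_{\rm out}$ is drawn uniformly from the query points of the first $T$ rounds, then*
$$
\mathbb E\|v(\omega_{\rm out})\|^2\le\frac{\|\omega_0-\omega^\star\|^2}{\eta(H-\tau)T}+\frac{\sigma^2}b .
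$$
*If $\sigma=0$ and (WM) holds at every zero of $v$, then $\omega_t$ converges to a zero.*
2. *If $\|v(\omega)\|\ge\mu\|\omega-\omega^\star\|$ for all $\omega$, and $\tau=1/\mu$, $H=2/\mu$, then*
$$
\mathbb E\|\omega_t-\omega^\star\|^2\le\Big(1-\frac1{8m}\Big)^t\|\omega_0-\omega^\star\|^2+\frac{64\sigma^2}{\mu^2b}.
$$

We prove Theorem 4 in Appendix C and deduce Theorem 3 in Appendix D.

**Remark 1.** An $L$-Lipschitz field satisfies (R) for every $H<1/L$, with $K=\max\{1,HL/(1-HL)\}$, by the triangle inequality. Nested Lookahead over plain GDA therefore covers all unconstrained problems with $\tau<1/L$. When (R) holds for larger $H$, the product $\tau L$ may exceed one.

The local criterion needs only two levels. The global one cannot be reached at any fixed depth, even on the quadratic games (Q).

**Proposition 1.** *For every $m$ there is a compact set $Z\subset\mathbb C\setminus(-\infty,0]$ with the following property. For every $\gamma>0$ and every scheme of depth at most $m$, some $\lambda\in Z$ satisfies $|P_{\mathcal S}(1-\gamma\lambda)|\ge1$.*

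The proof is in Appendix E.

**Remark 2.** A round in Theorem 3 costs $2^m$ base steps, so our bound is doubly exponential in $K$. One exponential is unavoidable: the games (Q) with $\lambda\in\Sigma$ and $\kappa=4$ have $K\le8/\sin\delta$, and Theorem 2 gives a lower bound of order $2^{\pi/(2\delta)}$. We do not know whether the second exponential is necessary.

### 4.2 Examples

**Szlenk's map.** The closure of its set of Jacobians is compact and satisfies (a). Nested Lookahead therefore removes the periodic orbit and converges to the origin from everywhere.

**A nonconvex–nonconcave game.** Consider

$$
\min_\theta\max_\varphi\ \theta\varphi+f(\theta)-f(\varphi).
$$

Here $f\in C^2(\mathbb R)$ satisfies $f'(0)=0$ and $f''(0)=\frac25$, the range of $f''$ is $[-\frac32,\frac25]$, and $f''\to-1$ at $\pm\infty$. The origin is a strict local Nash equilibrium, and

$$
v'(\theta,\varphi)=\begin{pmatrix}f''(\theta)&1\\-1&f''(\varphi)\end{pmatrix}.
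$$

As $\|\omega\|\to\infty$ we have $\langle v(\omega),\omega\rangle\sim-\|\omega\|^2$ and $\|v(\omega)\|^2\sim2\|\omega\|^2$. So GDA diverges from distant points for every step size, and (WM) requires $\tau\ge\frac12$. The diagonal entries $-\frac32$ and $\frac25$ give $L>2$. Hence $\tau L>1$, which is outside the range of the global guarantees recalled in §1.

However, the discriminant $(f''(\theta)-f''(\varphi))^2-4$ is at most $-0.39$, so the eigenvalues are uniformly nonreal. Theorem 3 with $F=I-v$ gives global linear convergence to the equilibrium.

## 5 Related work

**Lookahead.** The polynomial description of the Jacobian and the two-level algorithm are due to Chavdarova et al. (2021). Ha and Kim (2022) explain stabilization as a rotation of eigenvalues followed by interpolation. Theorem 1 uses this mechanism, and adds that generic damping allows all nonreal eigenvalues to be rotated into place at once. Pushkin and Barba (2021) introduced arbitrary depth and analyzed it for minimization. The closest global analysis is that of Pethick et al. (2023), who relate Lookahead to Krasnosel'skiĭ–Mann and proximal iterations. Identity (7) below is the standard identity of that theory, applied at every level.

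**Nonmonotone games.** Alacaoglu et al. (2024) reach the range $\tau<1/L$ with dedicated inexact proximal methods. They allow constraints and obtain much better constants, so Remark 1 enlarges the known range only for Lookahead.

**Polynomial methods and control.** Designing polynomials for a given spectral region, and bounding their performance by potential theory, is classical (Eiermann et al., 1985) and was brought to games by Azizian et al. (2020). The lower bound in Theorem 2 applies this technique. Averaged iterations of linear maps are studied by Belgioioso et al. (2018) and Epperlein and Wirth (2026). Real multipliers above one are a known obstruction in delayed feedback control (Ushio, 1996), where local stabilization by averaging past states has also been studied (Dmitrishin et al., 2020).

**Burgers' equation.** Keeping the spectrum of the initial Jacobian away from the negative axis is the known condition for global smooth solutions of the multidimensional Burgers equation (Grassin, 1998). Our use of a random query point resembles stochastic Lagrangian representations of fluid equations (Constantin and Iyer, 2008). We are not aware of an earlier link between these ideas and Lookahead.

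## 6 Conclusion

In the convergence theorem for Lookahead–minmax, nesting allows the unit disk to be replaced by $\mathbb C\setminus[1,\infty)$, and by no larger set. When the condition holds uniformly, the convergence is global. These guarantees concern stationary points. Indeed, Theorem 1 shows that Lookahead can also stabilize stationary points that are not local Nash equilibria, such as the origin in (Q) with $x<0$ and $y\ne0$. The main open question is the true cost of global convergence, which lies between one and two exponentials in $K$.

## A Proof of Theorem 1

Necessity follows from Observation 1 and the spectral mapping theorem.

For sufficiency, let $A=I-\nabla F(\omega^\star)$. This matrix has no eigenvalue in $(-\infty,0]$. Take $0<\gamma<\min\{1,1/\rho(A)\}$. Every real eigenvalue $\lambda$ of $A$ then satisfies $0<(1-\gamma\lambda)^k<1$ for all $k\ge1$.

Let $\lambda_1,\dots,\lambda_n$ be the distinct eigenvalues of $A$ with positive imaginary part. The functions $\psi_j(\gamma)=\arg(1-\gamma\lambda_j)$ are real analytic on $\mathbb R$, and

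$$
\psi_j'(\gamma)=\frac1{2i}\left(\frac1{\gamma-1/\lambda_j}-\frac1{\gamma-1/\bar\lambda_j}\right).
$$

The $2n$ poles are distinct, so no nontrivial linear combination of the $\psi_j$ is constant. Hence each equation $\sum_jc_j\psi_j(\gamma)=2\pi c_0$, with integer coefficients not all zero, has at most countably many solutions. For $\gamma$ outside a countable set, the numbers $1,\psi_1(\gamma)/2\pi,\dots,\psi_n(\gamma)/2\pi$ are therefore linearly independent over $\mathbb Q$.

Under this independence, Kronecker's theorem (Hardy and Wright, 1979, Theorem 442) states that the vectors $k(\psi_1(\gamma),\dots,\psi_n(\gamma))$, $k\ge2$, are dense modulo $2\pi$. Choose $k\ge2$ with $\cos(k\psi_j(\gamma))<0$ for all $j$. Since $A$ is real, every eigenvalue $z$ of $(I-\gamma A)^k$ now has $\operatorname{Re}z<1$. For all small $\alpha>0$, each of these finitely many eigenvalues satisfies

$$
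|1-\alpha+\alpha z|^2=1-2\alpha\operatorname{Re}(1-z)+\alpha^2|1-z|^2<1 .
$$

For LA–GDA, sufficiency is the case $F=I-v$. Necessity holds because an eigenvalue $\lambda\le0$ of $v'(\omega^\star)$ gives $1-\gamma\lambda\ge1$ for every $\gamma>0$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

Fix $\lambda\in\Sigma$ and put $r=1+\varepsilon$. Let $z_0=1-\gamma\lambda$ and $z_{j+1}=1-\frac r2+\frac r2z_j^2$. We must show that $|z_m|^2\le1-\varepsilon/16$.

In the variable $\zeta_j=(1+z_j)/(1-z_j)=x_j+iy_j$, the recursion is $r\zeta_{j+1}=\zeta_j+\zeta_j^{-1}+1-\varepsilon$. Equivalently,

$$
rx_{j+1}=x_j(1+|\zeta_j|^{-2})+1-\varepsilon,\qquad ry_{j+1}=y_j(1-|\zeta_j|^{-2}). \tag{1}
$$

The argument below shows in particular that no $\zeta_j$ vanishes. Initially $\zeta_0=u-1$, where $u=L/(\varepsilon\lambda)$ satisfies $1/\varepsilon\le|u|\le\kappa/\varepsilon$. By conjugation we may assume $y_0\ge0$. Let $J\le\infty$ be the first index with $x_J>0$.

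**Claim: $y_j\ge8$ for all $j<J$.** We may suppose $J>0$, so that $\operatorname{Re}u\le1$. Since $|\arg u|\le\pi-\delta$, this gives $y_0\ge|u|\sin\delta-1$. Using $|u|\sin\delta\ge64$ and $|x_0|\le|u|+1$, we get

$$
16(1+2\varepsilon|x_0|)\le16.5+\tfrac12|u|\sin\delta\le y_0. \tag{2}
$$

Now let $j<J$, and assume $y_l\ge8$ for all $l<j$. For such $l$ we have $|x_l|/|\zeta_l|^2\le\frac18$, so (1) gives $rx_{l+1}\ge x_l+\frac12$. This has two consequences.

First, iterating gives $0\ge r^jx_j\ge x_0+(r^j-1)/(2\varepsilon)$. Hence $r^j\le1+2\varepsilon|x_0|$.

Second, $x_{l+1}\le0$ implies $x_{l+1}\ge rx_{l+1}\ge x_l+\frac12$. Hence $|x_l|\ge(j-l)/2$, and

$$
\sum_{l<j}|\zeta_l|^{-2}\le\int_0^\infty\frac{ds}{64+s^2/4}=\frac\pi8<\frac12 .
$$

By (1) and (2), $y_j=y_0r^{-j}\prod_{l<j}(1-|\zeta_l|^{-2})\ge y_0/(2r^j)\ge8$. This proves the claim.

**Contraction.** If $J=0$, then $|\zeta_J|\ge63$. If $0<J<\infty$, then $y_J\ge7$ by (1) and the claim. For $j>J$, (1) gives $x_j\ge(1-\varepsilon)/r\ge\frac12$. Thus, for every $j$, we have $|\zeta_j|\ge\frac12$ and

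$$
rx_{j+1}\ge x_j+\tfrac12,\qquad r|\zeta_{j+1}|\le|\zeta_j|+3 .
$$

Since $r^m\ge8\kappa$ and $|\zeta_0|\le\kappa/\varepsilon+1$, it follows that

$$
x_m\ge\frac{1-r^{-m}}{2\varepsilon}-r^{-m}|\zeta_0|\ge\frac1{4\varepsilon},\qquad|\zeta_m+1|\le r^{-m}|\zeta_0|+\frac3\varepsilon+1\le\frac4\varepsilon .
$$

Therefore $|z_m|^2=1-4x_m/|\zeta_m+1|^2\le1-\varepsilon/16$. ∎

### B.2 Lower bound

Let $M=\max_\Sigma|p|$. We may assume $M<1$, so that $n\ge1$. The function $U=\frac1n\log(|p|/M)$ is subharmonic and is at most zero on $\Sigma$. Put $U_1=\max_{|\lambda|\le\mu}U$, and note that $U_1\ge U(0)>0$.

Bernstein's lemma states that a polynomial of degree at most $n$, bounded by $M$ on $[-1,1]$, is bounded by $M(|x|+\sqrt{|x|^2+1})^n$ at every $x\in\mathbb C$. Apply it to $[L/2,L]\subset\Sigma$ with $x=4\lambda/L-3$. This gives $U\le\log15$ on $|\lambda|\le L$.

Let $\beta=\pi/(2\delta)\ge1$ and $G(w)=\frac4\pi\operatorname{Re}\arctan w$. On the right half of the unit disk, $G$ is harmonic and satisfies $0\le G(w)\le\frac4\pi|w|$. It equals $1$ on the open semicircle. The maximum principle on the region $\{\mu<|\lambda|<L,\ |\arg(-\lambda)|<\delta\}$, whose two straight sides lie in $\Sigma$, gives

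$$
U(\lambda)\le\log15\cdot G\big((-\lambda/L)^\beta\big)+U_1\,G\big((-\mu/\lambda)^\beta\big).
$$

Every point of the circle $|\lambda|=2\mu$ lies in this region or in $\Sigma$. Consequently,

$$
U_1\le\max_{|\lambda|=2\mu}U\le\frac4\pi\Big((2/\kappa)^\beta\log15+\frac{U_1}2\Big).
$$

Rearranging gives $\frac1n\log\frac1M=U(0)\le U_1\le10(2/\kappa)^\beta$. ∎

## C Proof of Theorem 4

We examine a uniformly random query within one round. Steps 1–3 show that the value of $v$ at this query has small variance relative to its size. Steps 4 and 5 convert that fact into a decrease of the distance to $\omega^\star$.

Taking $h=0$ in (R) shows that $v$ is Lipschitz, so all random vectors below are square integrable. We write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$.

**Step 1: blocks.** A *$0$-block* consists of $b$ consecutive GDA steps. A *$(j+1)$-block* runs two $j$-blocks in succession, then moves to the midpoint of its starting point and the current point. A round is an $m$-block. By induction on $j$, a block that starts at $x$ ends at $x-\eta\hat g$, where $\hat g$ is the mean of the oracle answers in that block.

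Fix round $t$. Select one of its $2^mb$ queries uniformly, independently of the run. Define:

- $Q$, the selected query point, with $W=v(Q)$ and oracle answer $\hat W$;
- $X_j$, the starting point of the $j$-block containing the query, so that $X_m=\omega_t$;
- $N_j$ and $\hat N_j$, the means of the values of $v$ and of the oracle answers over that $j$-block;
- for $j<m$, the bit $\xi_j$, equal to $1$ if that $j$-block is the second half of its $(j+1)$-block and $0$ otherwise;
- for $j<m$, the corresponding means $A_j$ and $\hat A_j$ over the *first* half of that $(j+1)$-block.

The $\xi_j$ are independent fair bits, and

$$
X_j=X_{j+1}-\eta\,\xi_j\hat A_j. \tag{3}
$$

Let $\mathcal G_j$ be the $\sigma$-field generated by the entire run and by $\xi_j,\dots,\xi_{m-1}$. Then $N_j=\mathbb E[W\mid\mathcal G_j]$. The point $X_j$ is $\mathcal G_j$-measurable, while $A_j$ and $\hat A_j$ are $\mathcal G_{j+1}$-measurable. Put

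$$
w=\|W\|_2,\qquad s=\sigma/\sqrt b,\qquad d_j=\|W-N_j\|_2 .
$$

Conditional expectations are orthogonal projections, so $d_0\le\dots\le d_m$ and $\|N_j\|_2^2=w^2-d_j^2$.

The means over the two halves of a block are equidistant from the mean over the whole block. Hence $\|A_j-N_{j+1}\|_2=\|N_j-N_{j+1}\|_2\le d_{j+1}$. Also, $A_j-N_{j+1}$ is orthogonal to $W-N_{j+1}$, and $N_j=A_j$ on the event $\xi_j=0$, which is independent of $A_j$. These facts give

$$
\|A_j-W\|_2\le\sqrt2\,d_{j+1},\qquad\|A_j\|_2\le\sqrt2\,\|N_j\|_2\le\sqrt2\,w. \tag{4}
$$

Finally, the oracle errors are martingale differences in the order of execution. Their sum over any $n$ fixed query indices has second moment at most $n\sigma^2$. Therefore

$$
\|\hat N_j-N_j\|_2\le2^{-j/2}s,\qquad\|\xi_j(\hat A_j-A_j)\|_2\le2^{-(j+1)/2}s. \tag{5}
$$

**Step 2: the query nearly solves a proximal equation.** For $0\le n\le m$, let $h_n=n\eta/2\in[0,H]$ and $R_n=X_n-Q-h_nW$. Summing (3) gives

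$$
R_n=(X_0-Q)+\frac\eta2\sum_{j<n}(A_j-W)+\eta\sum_{j<n}\big(\xi_j-\tfrac12\big)A_j+\eta\sum_{j<n}\xi_j(\hat A_j-A_j).
$$

We bound the four terms in $\|\cdot\|_2$.

- The first is $\eta/b$ times a partial sum of the answers in one $0$-block. The values of $v$ contribute at most $\eta w$ by Cauchy–Schwarz, and the oracle errors contribute at most $\eta s$.
- The second is at most $\frac\eta{\sqrt2}\sum_{j=1}^nd_j$, by (4).
- The summands of the third are orthogonal, because $\xi_j-\frac12$ has mean zero and is independent of $\mathcal G_{j+1}$. By (4), this term is at most $\eta\sqrt{n/2}\,w$.
- The fourth is at most $3\eta s$, by (5) and $\sum_{j\ge1}2^{-j/2}<3$.

Since $m\ge16$, we have $(1+\sqrt{m/2})w+4s\le\sqrt m(w+s)$. Hence

$$
\|R_n\|_2\le\eta S_n,\qquad\text{where}\quad S_n=\sqrt m\,(w+s)+\frac1{\sqrt2}\sum_{j=1}^nd_j .
$$

**Step 3: the variance is small.** Given $\mathcal G_n$, draw a second query independently and uniformly from the same $n$-block. Denote the corresponding quantities by $Q'$, $W'$ and $R_n'$. The two queries share $X_n$, so

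$$
Q-Q'+h_n(W-W')=R_n'-R_n.
$$

Applying (R) with $h=h_n$ gives

$$
d_n^2=\tfrac12\|W-W'\|_2^2\le\frac{K^2}{2H^2}\|R_n-R_n'\|_2^2\le\frac{K^2}{H^2}\|R_n\|_2^2 .
$$

The last inequality holds because $R_n$ and $R_n'$ are conditionally independent and identically distributed.

Thus $d_n\le\frac{2K}mS_n$. For $n\ge1$ this gives $S_n-S_{n-1}\le aS_n$, with $a=\sqrt2K/m\le\frac12$. Since $(1-a)^{-1}\le e^{\sqrt2a}$ for $a\in[0,\frac12]$, we obtain $S_m\le e^{2K}\sqrt m(w+s)$. Using $m\ge4e^{4K}$ for the second bound, we conclude that

$$
d_m^2\le\frac{8K^2e^{4K}}m\,(w^2+s^2),\qquad\|R_m\|_2\le H(w+s). \tag{6}
$$

**Step 4: an identity for the distance.** For a block, let $\Delta$ be the squared distance to $\omega^\star$ at its end minus that at its start. Expanding each GDA step shows that, for a $0$-block, $\Delta$ is the mean of

$$
-2\eta\langle\hat v,q-\omega^\star\rangle+\frac{\eta^2}b\|\hat v\|^2
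$$

over its query points $q$ and answers $\hat v$. For a higher block with mean answer $\hat g$, whose halves have values $\Delta_1$ and $\Delta_2$, the parallelogram law gives $\Delta=\frac12(\Delta_1+\Delta_2)-\eta^2\|\hat g\|^2$. Writing $D_t=\mathbb E\|\omega_t-\omega^\star\|^2$ and unfolding this recursion, we get

$$
D_{t+1}=D_t-2\eta\,\mathbb E\langle\hat W,Q-\omega^\star\rangle+\frac{\eta^2}b\|\hat W\|_2^2-\eta^2\sum_{j=1}^m\|\hat N_j\|_2^2. \tag{7}
$$

**Step 5: descent.** Unbiasedness and (WM) give $\mathbb E\langle\hat W,Q-\omega^\star\rangle\ge-\tau w^2$. Also, $\|\hat W\|_2^2/b\le(w^2+\sigma^2)/b\le w^2+s^2$. By (5),

$$
\|\hat N_j\|_2^2\ge\|N_j\|_2^2-2\cdot2^{-j/2}ws\ge w^2-d_m^2-2^{-j/2}(w^2+s^2).
$$

Insert these bounds into (7), then use $\eta m=2H$ and (6):

$$
\begin{aligned}
D_{t+1}&\le D_t-2\eta(H-\tau)w^2+2\eta Hd_m^2+4\eta^2(w^2+s^2)\\
&\le D_t-2\eta(H-\tau)w^2+\frac{\eta H(16K^2e^{4K}+8)}m\,(w^2+s^2).
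\end{aligned}
$$

By the choice of $m$, the last coefficient is at most $\eta(H-\tau)$. Writing $w_t$ for the value of $w$ in round $t$, we have shown that

$$
D_{t+1}\le D_t-\eta(H-\tau)(w_t^2-s^2). \tag{8}
$$

**Proof of part 1.** Sum (8) over $t<T$, and use $\mathbb E\|v(\omega_{\rm out})\|^2=\frac1T\sum_{t<T}w_t^2$.

If $\sigma=0$, then (8) shows that $(\omega_t)$ is bounded and that $w_t\to0$. Since $\omega_t$ is the first query point of its round, $\|v(\omega_t)\|^2\le2^mb\,w_t^2\to0$. So the sequence has a cluster point that is a zero of $v$. If (WM) holds at that zero, the distance to it is nonincreasing by (8), and the whole sequence converges to it.

**Proof of part 2.** We have $\omega_t-\omega^\star=(Q-\omega^\star)+HW+R_m$. The error bound gives $\|Q-\omega^\star\|_2\le w_t/\mu$. With (6) and $H=2/\mu$, it follows that $\mu\sqrt{D_t}\le5w_t+2s$, and hence $\mu^2D_t\le32(w_t^2+s^2)$. Since $\eta(H-\tau)=4/(m\mu^2)$, inequality (8) yields

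$$
D_{t+1}\le\Big(1-\frac1{8m}\Big)D_t+\frac{8s^2}{m\mu^2}.
$$

Iterating gives the claim. ∎

## D Proof of Theorem 3

**(b) implies (a).** Suppose $J\in\mathcal J$ has a real eigenvalue $z\ge1$. The map $F(\omega)=J\omega$ belongs to $\mathcal F(\mathcal J)$ and fixes the origin. Started from a corresponding real eigenvector $\omega_0$, any scheme produces $\omega_t=P_{\mathcal S}(z)^t\omega_0$. By Observation 1, this does not converge to the origin.

**(a) implies (b) and the rate.** We use Hadamard's theorem (Ortega and Rheinboldt, 1970): a $C^1$ map from $\mathbb R^d$ to itself whose Jacobian is everywhere invertible, with uniformly bounded inverse, is a diffeomorphism onto $\mathbb R^d$.

By (a), the matrices $A$ and $I+hA$ are invertible for all $A\in I-\mathcal J$ and $h\ge0$. By compactness, $\mu$ is positive and $K$ is finite. Taking $h=0$ shows that $K\ge2$.

Let $F\in\mathcal F(\mathcal J)$ and $v=I-F$. By Hadamard's theorem $v$ is a diffeomorphism, so it has a unique zero $\omega^\star$. The Jacobian of $v^{-1}$ has norm at most $1/\mu$ everywhere. Hence $\|\omega-\omega^\star\|\le\|v(\omega)\|/\mu$, and Cauchy–Schwarz gives (WM) with $\tau=1/\mu$.

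Let $H=2/\mu$ and $h\in[0,H]$. By Hadamard's theorem again, $I+hv$ is a diffeomorphism. At every point, the Jacobian of $v\circ(I+hv)^{-1}$ has the form $A(I+hA)^{-1}$ with $A\in I-\mathcal J$. This map is therefore $K/H$-Lipschitz, which is exactly (R).

The damping level turns $F$ into GDA for $v$ with step size $4/(\mu m)=2H/m$. Since $H/(H-\tau)=2$, part 2 of Theorem 4 applies with $b=1$ and $\sigma=0$. It gives the stated contraction, and hence (b). ∎

## E Proof of Proposition 1

Let $\Omega=\mathbb C\setminus(-\infty,0]$. Choose compact sets $Z_1\subset Z_2\subset\cdots$ in $\Omega$ whose interiors cover $\Omega$. Suppose the proposition fails for some $m$. Then, for each $n$, there are a step size and a scheme with $|P_{\mathcal S}(1-\gamma\lambda)|<1$ on $Z_n$. By adding trivial levels $(1,1)$, we may assume that each scheme has depth exactly $m$.

Suppressing the dependence on $n$, define

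$$
u_0(\lambda)=\gamma\lambda,\qquad u_j=\alpha_j\big(1-(1-u_{j-1})^{k_j}\big).
$$

Then $u_m(\lambda)=1-P_{\mathcal S}(1-\gamma\lambda)$ has positive real part on $Z_n$. If some $u_j(\lambda)$ lies in $(-\infty,0]$, then so do all later ones. Hence every $u_j$ omits $(-\infty,0]$ on $Z_n$.

Put $c_0=\gamma$ and $c_j=\alpha_jk_jc_{j-1}$. We prove by induction on $j$ that $u_j(\lambda)/c_j\to\lambda$ locally uniformly on $\Omega$ as $n\to\infty$. For $j=m$ and $\lambda=-1+i$, this contradicts $\operatorname{Re}u_m>0$.

The case $j=0$ is immediate. Assume the statement for $j-1$, and write $c=c_{j-1}$ and $k=k_j$.

We first show that $(k-1)c\to0$. If not, then along a subsequence $k\ge2$ and $kc\ge c_*>0$. Consider the set

$$
E=\{u\in\mathbb C:\ \operatorname{Re}u\ge0,\ (1-u)^k\in[1,\infty)\}.
$$

It contains the points $1-e^{2\pi il/k}$ for $0\le l\le\lfloor k/2\rfloor$. The first of these is $0$, and consecutive ones are at most $2\pi/k$ apart. It also contains the unbounded ray $\{1-Re^{2\pi i\lfloor k/2\rfloor/k}:R\ge1\}$, which starts at the last of them. So some $u\in E$ satisfies $c\le|u|\le c+2\pi/k$.

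The point $u/c$ lies in the fixed compact set $\{\operatorname{Re}\lambda\ge0,\ 1\le|\lambda|\le1+2\pi/c_*\}\subset\Omega$. Apply Rouché's theorem on a disk of small fixed radius around $u/c$, using the induction hypothesis. For large $n$ it gives a $\lambda\in Z_n$ with $u_{j-1}(\lambda)=u$. Then $u_j(\lambda)\le0$, which is impossible.

Hence $(k-1)c\to0$. It follows that, locally uniformly in $w\in\mathbb C$,

$$
\frac{1-(1-cw)^k}{kc}=w\int_0^1(1-scw)^{k-1}\,ds\ \longrightarrow\ w .
$$

Substituting $w=u_{j-1}(\lambda)/c$ gives $u_j(\lambda)/c_j\to\lambda$ and completes the induction. ∎
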